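\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xh}{\widehat{\x}}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle_T}

\title{A Short Convergence Analysis of Stochastic Momentum Methods\\ for Convex and Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Lin and Li (2016) proved an $O(1/\sqrt t)$ convergence rate for a family of {\it stochastic momentum} methods that contains the heavy-ball method and Nesterov's method. This paper gives a simpler proof of their main theorem, the bound for smooth non-convex functions, with the same constants and the same range of parameters. We measure the whole trajectory in one mean-square norm. In this norm the momentum recursion is a contraction, so a single triangle inequality controls it. The recursion is never solved, and no Lyapunov function has to be designed. The proof yields one inequality that needs no bound on the gradient and implies both of their non-convex theorems. A similar contraction gives their convex theorems.
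\end{abstract}

\section{Introduction}
The heavy-ball (HB) method of \citet{polyak} and the accelerated gradient (NAG) method of \citet{nesterov} were designed for exact gradients, but in machine learning they are mostly run with stochastic ones. \citet{yll} placed the stochastic versions of both, together with the stochastic gradient (SG) method, in one family called the stochastic unified momentum (SUM) method. Their main result is their Theorem~3, which is also Theorem~1 of \citet{yan}. It says that on a smooth, possibly non-convex function, every member of the family brings the expected squared gradient norm down to $O(1/\sqrt t)$ within $t$ iterations.

The shortest proof of the full statement that we know is the original one. It follows an auxiliary sequence, due to \citet{gfj}, that moves by plain SG steps. One lemma estimates the progress of this sequence in a step. A second lemma bounds its distance from the true iterate at every step. To prove that lemma, one solves the momentum recursion by induction, normalizes the geometric weights, applies Jensen's inequality, and bounds each past gradient. A third lemma is needed for their Theorem~4, which uses another step size.

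Later analyses weakened the assumptions or sharpened the bound. \citet{yjy} removed the bound on the gradient, treating HB and NAG separately. \citet{lgy} matched the SG bound for HB using a Lyapunov function with an infinite sequence of weights. With momentum constant $\beta$ and smoothness constant $L$, both papers require a step size $O((1-\beta)^2/L)$, whereas the original theorem allows $(1-\beta)/(2L)$. Other Lyapunov functions for HB were constructed by \citet{mj} and \citet{defazio}, and \citet{dbbu} improved the dependence on $\beta$ for a non-uniformly sampled iterate. Recently, \citet{wy} analyzed a more general momentum scheme without bounded gradients.

Our simplification is to estimate the distance between the two sequences only as a whole, in the mean-square norm over both time and randomness. This distance is at most $\beta$ times itself plus a multiple of the norm of the stochastic gradients. That one line, (\ref{eqn:gap}) below, replaces the second lemma. The rest is the SG argument of \citet{gl} and the expansion of one square. The same square serves for both step sizes, so the third lemma disappears too.

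Several ingredients are borrowed. The two recursions in~(\ref{eqn:rec}), and the plan of applying smoothness along the auxiliary sequence, come from \citet{yll}; we derive the recursions from the averaging form of momentum \citep{sgd,defazio}. Summing the distance over time and absorbing it into the gradient term appears in \citet{yjy}, the closest later work, and in the analysis of error feedback by \citet{sk}, where the perturbation also ends up in a higher-order term. Bounding the norm of a whole signal by a fraction of itself is the small-gain argument of control theory \citep{zames}, which \citet{hl} applied to deterministic first-order methods. What we contribute is the short proof that these ideas give when combined.

Section~\ref{sec:mom} recalls the methods and introduces the norm. Section~\ref{sec:conv} states the results and then proves them. The proof of the main theorem is in Section~\ref{sec:main} and uses only Section~\ref{sec:mom}.

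\section{Stochastic Momentum Methods}\label{sec:mom}
We minimize a function $f:\R^d\to\R$ with $f_*=\inf f>-\infty$, starting from a fixed point $\x_0$, and write $\Delta=f(\x_0)-f_*$. We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. Integration along a segment then gives the standard inequality
\begin{equation}\label{eqn:smooth}
f(\y)\leq f(\x)+\nabla f(\x)^\top(\y-\x)+\frac L2\|\y-\x\|^2 .
\end{equation}
At step $k$ the method draws a fresh sample $\xi_k$ and receives a vector $\G_k=\G(\x_k;\xi_k)$. Its conditional mean $\g_k=\E[\G_k\mid\xi_0,\ldots,\xi_{k-1}]$ is $\nabla f(\x_k)$ in the smooth case and a subgradient of $f$ at $\x_k$ in the convex case.

Given $\alpha>0$, $\beta\in[0,1)$ and $s\geq0$, the SUM method sets $\y_0^s=\x_0$ and iterates
\begin{equation}\label{eqn:sum}
\text{SUM}:\quad\left\{\begin{aligned}
\y^s_{k+1}&=\x_k-s\alpha\G_k,\\
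\x_{k+1}&=\x_k-\alpha\G_k+\beta(\y^s_{k+1}-\y^s_k).
\end{aligned}\right.
\end{equation}
The choices $s=0$, $s=1$ and $s=1/(1-\beta)$ give stochastic HB, stochastic NAG and SG. We fix $t\geq 0$ and abbreviate
\[
T=t+1,\qquad \eta=\frac{\alpha}{1-\beta},\qquad c=1-(1-\beta)s,\qquad \kappa=\frac{\beta|c|}{1-\beta}.
\]

\subsection{A Trajectory View of Stochastic Momentum Methods}
Define $\z_k$ and $\p_k$ by
\begin{equation}\label{eqn:z}
\x_k=\beta\y^s_k+(1-\beta)\z_k,\qquad \p_k=\z_k-\x_k=\beta(\z_k-\y_k^s).
\end{equation}
Then $\z_0=\x_0$ and $\p_0=0$. The second line of~(\ref{eqn:sum}) says that $\x_k-\beta\y_k^s=(1-\beta)\z_k$ changes by $-\alpha\G_k$ at step $k$. This is the first recursion below. Subtracting the first line of~(\ref{eqn:sum}) from it and multiplying by $\beta$ gives the second:
\begin{equation}\label{eqn:rec}
\z_{k+1}=\z_k-\eta\G_k,\qquad \p_{k+1}=\beta(\p_k-c\eta\G_k).
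\end{equation}

From now on a vector without a time index, such as $\uu=(\uu_0,\ldots,\uu_t)$, denotes a sequence of random vectors. We use the inner product and norm
\[
\ip{\uu}{\vv}=\frac1T\sum_{k=0}^t\E[\uu_k^\top\vv_k],\qquad \nT{\uu}^2=\ip{\uu}{\uu}.
\]
In each theorem below the noise has finite variance and $\|\g_k\|$ grows at most linearly in $\|\x_k\|$. Each update therefore preserves square integrability, and all the norms we write are finite.

We need two facts. First, the delayed sequence $\uu^-=(0,\uu_0,\ldots,\uu_{t-1})$ satisfies $\nT{\uu^-}\leq\nT{\uu}$. Second, if each $\uu_k$ is determined by $\xi_0,\ldots,\xi_{k-1}$, then $\ip{\uu}{\G}=\ip{\uu}{\g}$ by unbiasedness. In particular $\g$ is orthogonal to $\G-\g$, so the variance bound $\E\|\G_k-\g_k\|^2\leq\sigma^2$ implies
\begin{equation}\label{eqn:var}
\nT{\G}^2\leq\nT{\g}^2+\sigma^2 .
\end{equation}

\section{Convergence Analysis for Convex and Non-convex Optimization}\label{sec:conv}
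Throughout this section the iterates follow~(\ref{eqn:sum}), with arbitrary $\beta\in[0,1)$ and $s\geq0$, and $C$ is any positive constant.

\subsection{Main results}
\subsubsection{Convex Optimization}

\begin{thm}\label{thm:cvx}
Let $f$ be convex with a minimizer $\x_*$, and put
\[
\xh_t=\frac1T\sum_{k=0}^t\x_k,\qquad
R=\frac{\beta\Delta}{(1-\beta)T}+\frac{(1-\beta)\|\x_0-\x_*\|^2}{2\alpha T}.
\]
(i) If all subgradients of $f$ have norm at most $G$ and $\E\|\G_k-\g_k\|^2\leq\sigma^2$ for all $k$, then
\[
\E[f(\xh_t)]-f_*\leq R+\frac{\alpha(1+2s\beta)(G^2+\sigma^2)}{2(1-\beta)} .
\]
(ii) If $\|\G_k\|\leq M$ for all $k$ and $s\beta\geq1/2$, then, with $\G_{-1}=0$,
\[
\E[f(\xh_t)]-f_*\leq R+\frac{s\alpha\beta M}{(1-\beta)T}\sum_{k=0}^t\E\|\G_k-\G_{k-1}\| .
\]
\end{thm}
\noindent{\bf Remark:} Part (i) with $\alpha=C/\sqrt T$ is Theorem~1 of \citet{yll}, and part (ii) is their Theorem~2. Here our argument stays close to theirs and the saving is smaller. In part (i) it avoids the inner product of consecutive stochastic gradients.

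\subsubsection{Non-convex Optimization}

\begin{thm}[Main theorem]\label{thm:main}
Let $f$ be $L$-smooth, let $\E\|\G_k-\g_k\|^2\leq\sigma^2$ for all $k$, and let $\alpha\leq\frac{1-\beta}{2L}$. Then $A=\frac1T\sum_{k=0}^t\E\|\nabla f(\x_k)\|^2$ satisfies
\begin{equation}\label{eqn:main}
A\leq\frac{2\Delta}{\eta T}+L\eta\sigma^2+2(L\eta\kappa)^2(A+\sigma^2).
\end{equation}
If in addition $\|\nabla f\|\leq G$ everywhere and $\alpha=\min\{\frac{1-\beta}{2L},\frac{C}{\sqrt T}\}$, then
\begin{equation}\label{eqn:yll}
\begin{aligned}
\min_{0\leq k\leq t}\E\|\nabla f(\x_k)\|^2\leq A
&\leq\frac{2\Delta(1-\beta)}{T}\max\left\{\frac{2L}{1-\beta},\frac{\sqrt T}{C}\right\}\\
&\quad+\frac{C}{\sqrt T}\,\frac{L\beta^2c^2(G^2+\sigma^2)+L\sigma^2(1-\beta)^2}{(1-\beta)^3}.
\end{aligned}
\end{equation}
\end{thm}
\noindent{\bf Remark:} Since $c^2=((1-\beta)s-1)^2$, the bound~(\ref{eqn:yll}) is exactly that of Theorem~3 of \citet{yll}, where the variance bound is written both as $\delta^2$ and as $\sigma^2$. Inequality~(\ref{eqn:main}) is stronger. Under the same hypotheses, its last term is $O(1/T)$, while the corresponding term in~(\ref{eqn:yll}) is of order $1/\sqrt T$. It also applies when the gradient is unbounded: if $L\eta\max\{1,\kappa\}\leq1/2$, the coefficient of $A$ on the right is at most $1/2$, and so
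\[
A\leq\frac{4\Delta}{\eta T}+2L\eta\sigma^2+4(L\eta\kappa)^2\sigma^2 .
\]

\begin{thm}\label{thm:step}
Let $f$ be $L$-smooth with $\|\nabla f\|\leq G$ everywhere, let $\E\|\G_k-\g_k\|^2\leq\sigma^2$ for all $k$, and let $\alpha=\min\{\frac{1-\beta}{2L(1+c^2)},\frac{C}{\sqrt T}\}$. Then
\begin{align*}
\min_{0\leq k\leq t}\E\|\nabla f(\x_k)\|^2\leq A
&\leq\frac{2\Delta(1-\beta)}{T}\max\left\{\frac{2L(1+c^2)}{1-\beta},\frac{\sqrt T}{C}\right\}\\
&\quad+\frac{C}{\sqrt T}\,\frac{L\beta^2(G^2+\sigma^2)+L\sigma^2(1-\beta)^2}{(1-\beta)^3}.
\end{align*}
\end{thm}
\noindent{\bf Remark:} This is Theorem~4 of \citet{yll}. It follows from~(\ref{eqn:main}) by substitution.

\subsection{Analysis}
\subsubsection{Proof of Theorem~\ref{thm:cvx}}
Let $\varepsilon=\frac1T\sum_{k=0}^t\E[f(\x_k)-f_*]$. By convexity, $\E[f(\xh_t)]-f_*\leq\varepsilon\leq\ip{\x-\x_*}{\g}<\infty$. Expanding $\|\z_{k+1}-\x_*\|^2$ by~(\ref{eqn:rec}) and summing over $k$ gives the usual SG estimate
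\begin{equation}\label{eqn:regret}
\ip{\z-\x_*}{\g}=\ip{\z-\x_*}{\G}\leq\frac{\|\x_0-\x_*\|^2}{2\eta T}+\frac\eta2\nT{\G}^2 .
\end{equation}

(i) As in the online-to-batch argument of \citet{cutkosky}, compare $f(\x_k)$ with $f(\y_k^s)$ and with $f(\x_*)$ by the subgradient inequality, using weights $\beta$ and $1-\beta$. By~(\ref{eqn:z}),
\begin{equation}\label{eqn:cvx}
f(\x_k)-f_*\leq\beta\big(f(\y^s_k)-f_*\big)+(1-\beta)\,\g_k^\top(\z_k-\x_*).
\end{equation}
We have $\y_0^s=\x_0$, and $f(\y^s_{k+1})\leq f(\x_k)+s\alpha G\|\G_k\|$ because $f$ is $G$-Lipschitz. Averaging therefore gives
\[
\varepsilon\leq\beta\Big(\varepsilon+\frac\Delta T+s\alpha G\nT{\G}\Big)+(1-\beta)\ip{\z-\x_*}{\g}.
\]
Solving for $\varepsilon$ and using~(\ref{eqn:regret}) yields $\varepsilon\leq R+\frac\eta2\nT{\G}^2+s\beta\eta G\nT{\G}$. By~(\ref{eqn:var}), both $\nT{\G}^2$ and $G\nT{\G}$ are at most $G^2+\sigma^2$.

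(ii) Put $\x_{-1}=\x_0$, and compare with $\x_{k-1}=\y_k^s+s\alpha\G_{k-1}$ in place of $\y_k^s$. In~(\ref{eqn:cvx}) this replaces $f(\y_k^s)$ by $f(\x_{k-1})-s\alpha\g_k^\top\G_{k-1}$. The same averaging, with $\ip{\G^-}{\g}=\ip{\G^-}{\G}$ and $s\beta\geq1/2$, gives
\[
\varepsilon\leq R+\frac\eta2\nT{\G}^2-s\beta\eta\ip{\G^-}{\G}\leq R+s\beta\eta\ip{\G-\G^-}{\G}.
\]
The claim follows from $(\G_k-\G_{k-1})^\top\G_k\leq M\|\G_k-\G_{k-1}\|$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
By~(\ref{eqn:rec}) and $\p_0=0$ we have $\p=\beta(\p-c\eta\G)^-$. Delay does not increase the norm, so
\begin{equation}\label{eqn:gap}
\nT{\p}\leq\beta\nT{\p}+\beta|c|\eta\nT{\G},\qquad\text{that is,}\qquad\nT{\p}\leq\kappa\eta\nT{\G}.
\end{equation}
Put $\h_k=\nabla f(\z_k)$, so that $\nT{\h-\g}\leq L\nT{\p}$. Apply~(\ref{eqn:smooth}) to each step $\z_{k+1}=\z_k-\eta\G_k$, sum over $k=0,\ldots,t$, use $f(\z_T)\geq f_*$ and take expectations:
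\begin{equation}\label{eqn:descent}
\ip{\h}{\g}=\ip{\h}{\G}\leq\frac{\Delta}{\eta T}+\frac{L\eta}{2}\nT{\G}^2 .
\end{equation}
Since $A=\nT{\g}^2$, expanding $\nT{\h-\g/2}^2\geq0$ and then using (\ref{eqn:descent}), (\ref{eqn:gap}) and~(\ref{eqn:var}) gives
\[
\frac34A\leq\ip{\h}{\g}+\nT{\h-\g}^2\leq\frac{\Delta}{\eta T}+\Big(\frac{L\eta}{2}+(L\eta\kappa)^2\Big)(A+\sigma^2).
\]
The condition on $\alpha$ says that $2L\eta\leq1$, so $\frac{L\eta}{2}A\leq\frac14A$. Subtracting $\frac14A$ and doubling proves~(\ref{eqn:main}).

For~(\ref{eqn:yll}), use $A\leq G^2$ and $2L\eta\leq1$ in the last term of~(\ref{eqn:main}):
\begin{equation}\label{eqn:last}
A\leq\frac{2\Delta(1-\beta)}{\alpha T}+\frac{L\alpha}{1-\beta}\Big(\sigma^2+\frac{\beta^2c^2}{(1-\beta)^2}(G^2+\sigma^2)\Big).
\end{equation}
Insert the value of $1/\alpha$ in the first term and $\alpha\leq C/\sqrt T$ in the second. \qed

\subsubsection{Proof of Theorem~\ref{thm:step}}
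This step size satisfies both $2L\eta\leq1$ and $2L\eta c^2\leq1$. The first inequality lets us apply~(\ref{eqn:main}), and the second gives $2(L\eta\kappa)^2\leq L\eta\beta^2/(1-\beta)^2$. Hence~(\ref{eqn:last}) holds with $c^2$ replaced by $1$, and we substitute for $\alpha$ as before. \qed

\section{Conclusion}
In the mean-square norm over the trajectory, the distance that momentum creates between the true and the auxiliary iterates is at most $\kappa$ times the size of an SG step, and the triangle inequality proves it. With this estimate, the non-convex theorems of \citet{yll} follow from the SG argument and one square. The bound on the gradient is used only in the final substitution $A\leq G^2$.

\end{document}
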